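# Finite Sample Analysis of a Natural Actor-Critic Algorithm without Ergodicity or Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for online actor-critic methods usually require a fixed Markov decision process, and often its ergodicity. We remove both requirements. The agent follows a single trajectory and sees only its own states, actions and rewards, while an unobserved adversary may choose the law of every transition. We give a polynomial-time natural actor-critic algorithm whose regret against the max-min value is $\tilde{\mathcal O}(H^2S^2\sqrt{AT})$, for $S$ states, $A$ actions, horizon $H$ and $T$ samples. The dependence on $T$ and $A$ is optimal up to logarithms. This determines the regret exponent for Markov games with an unobserved opponent, where the best polynomial-time bound known to us was of order $T^{2/3}$.

The new ingredient is a critic that searches for the value function by bisection and may underestimate it. We show that a critic that is always optimistic cannot keep its cumulative temporal difference error below order $T^{2/3}$. We also prove $\tilde{\mathcal O}(\sqrt T)$ bounds for the average reward.

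## 1. Introduction

An actor-critic (AC) algorithm learns a policy together with a value estimate that guides its improvement [16]. In natural AC, the improvement step is the multiplicative update of the natural policy gradient [14]. The online form of these methods makes one update per transition and never resets the system, so it can run where no simulator exists. Two questions about it are basic: how fast does it learn, and how little must be assumed about the environment?

Khodadadian, Doan, Romberg and Maguluri [15] proved that an online natural AC algorithm finds a $\delta$-optimal policy of a Markov decision process (MDP) from $\tilde{\mathcal O}(1/\delta^6)$ samples, provided every policy induces an ergodic chain. Later methods reach $\tilde{\mathcal O}(1/\delta^2)$ under weaker conditions [9, 13]. All of these analyses rely on a fixed transition kernel. An online agent often has no such kernel. Other agents adapt to it, the system drifts, or part of the state is hidden.

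In that situation the natural target is the max-min value, which is the most a policy can guarantee over all behaviors of the environment. When these behaviors are not observed, Tian, Wang, Yu and Sra [21] obtained regret of order $T^{2/3}$ against this target, which corresponds to $1/\delta^3$ samples. The lower bound is of order $\sqrt T$. The recent adaptive bounds of [17] have the same worst-case exponent $2/3$. In this paper we close the gap in the exponent.

**Main contributions:**

- We give an online natural AC algorithm with regret $\tilde{\mathcal O}(H^2S^2\sqrt{AT})$ and polynomial running time (Theorem 3.1). It needs no resets, no mixing and no fixed kernel.
- We obtain square-root regret in discounted and episodic Markov games with an unobserved opponent. The bound also holds against the larger value of the game restricted to the strategies that the opponent actually used.
- In the ergodic MDPs of [15], the same algorithm has sample complexity $\tilde{\mathcal O}(1/\delta^2)$. It also tolerates state aggregation without knowing the approximation error.
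- For the average reward, we prove $\tilde{\mathcal O}(\sqrt T)$ regret assuming only a bounded bias function (Theorem 3.2). We achieve polynomial running time here when the benchmark policy has a known recurrent state.

### 1.1 Related works

**Actor-critic in a fixed MDP:** Ju and Lan [13] obtain $\tilde{\mathcal O}(1/\delta^2)$ sample complexity with a nested-loop on-policy method. Hamza and Chen [9] obtain it with a single-loop off-policy method. Optimistic value-based methods attain square-root regret from one trajectory, for discounted [11] and average [24, 25] rewards. In a fixed MDP, the bounds of [11, 24] have better dependence on $S$ and $H$ than ours.

**Observed opponents:** Securing the value of an unknown stochastic game [20] was studied in [5]. For the average reward, [22] proves square-root regret under ergodicity and $T^{2/3}$ regret under a diameter condition, and [10] proves a square-root Bayesian bound. These methods observe the opponent's actions and estimate a model of the game.

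**Unobserved opponents:** V-learning [3, 12] runs an adversarial bandit algorithm at each state, with rewards supplied by an optimistic critic. We keep this architecture and replace the critic. Against an arbitrary opponent, the variant in [21] has regret of order $N^{2/3}$ in $N$ episodes. Liu, Luo, Zhang and Ratliff [17] introduce the restricted-game benchmark. They obtain order $\min\{\sqrt N+(C_1N)^{1/3},\sqrt{C_2N}\}$, where $C_1$ and $C_2$ measure the opponent's variability and can be of order $N$. Appel and Kosoy [1] obtain square-root regret for episodic tabular robust MDPs, without addressing computational efficiency.

**Techniques:** Our actor is Exp3-IX, with the analysis of Neu [18]. Critics that move more slowly than the actor appear in [4, 19]. Our refinement step changes the critic at many states in order to make progress at one unknown state, an idea reminiscent of Clarkson's algorithm [7]. Theorem 3.2(a) adapts the balanced-point method of Chen, Li and Yannakakis [6].

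## 2. Natural Actor-Critic Methods in a Changing Environment

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$. At time $t=0,\dots,T-1$, the agent observes $s_t$ and draws $a_t$ from a distribution $\pi_t$. It then observes a reward $r_t\in[-1,1]$, a discount $\gamma_t\in[0,1]$ and the next state $s_{t+1}$. Allowing the discount to vary, as in [23], lets us treat continuing and episodic problems together.

Let $\mathcal F_t$ contain everything determined before $a_t$ is drawn, including hidden variables. Given $\mathcal F_t$, the action has law $\pi_t$. Given also $a_t=a$, the triple $(r_t,\gamma_t,s_{t+1})$ has a law $\mathcal P_t^a$. These laws are $\mathcal F_t$-measurable, unknown to the agent, and otherwise arbitrary. In particular, they may depend on the agent's internal variables.

For a function $f(r,\gamma,s')$, write $\mathcal P_t^a[f]$ for its integral. For a stationary policy $\pi$, write $\mathcal P_t^\pi[f]=\sum_a\pi(a|s_t)\mathcal P_t^a[f]$.

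Fix an integer $H\ge1$. A **certificate** consists of a stationary policy $\pi^*$ and functions $V^*:\mathcal S\to[-H,H]$ and $\omega:\mathcal S\to[1,H]$ such that, for every $t<T$,

$$\mathcal P_t^{\pi^*}[r+\gamma V^*(s')]\ge V^*(s_t),\qquad \mathcal P_t^{\pi^*}[\gamma\,\omega(s')]\le\omega(s_t)-1. \tag{1}$$

The first inequality says that $\pi^*$ guarantees $V^*$. The second says that its effective horizon is at most $H$.

Put $w_0=1$ and $w_t=1-\gamma_{t-1}$ for $t\ge1$. The regret against the certificate is

$$\operatorname{Reg}(n)=\sum_{t<n}\big(w_tV^*(s_t)-r_t\big). \tag{2}$$

The second inequality in (1) is automatic in the two standard settings.

- **Discounted:** $\gamma_t\equiv\gamma<1$. Take $\omega\equiv H=\lceil1/(1-\gamma)\rceil$. Up to an additive $H$, (2) is the usual single-trajectory regret $\sum_t((1-\gamma)V^*(s_t)-r_t)$.
- **Episodic:** the state includes the step $h\in\{1,\dots,H\}$, and $\gamma_t$ is $0$ at step $H$ and $1$ otherwise. Take $\omega=H-h+1$. Then (2) compares each episode's reward with the value of its initial state.

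### 2.1 Natural Actor-Critic with a Bisection Critic

For $T\ge2$ and a failure probability $p\in(0,1)$, set

$$\iota=\log\frac{2AT^2}{p},\qquad L=\lceil\log_2(4H^2T)\rceil,\qquad \epsilon=4H2^{-L},\qquad M=SHL+2,$$

$$B=40H\sqrt{A\iota},\qquad \Theta=B\sqrt{ST},\qquad \beta_n=\sqrt{\iota/(An)}.$$

Note that $\epsilon\le1/(HT)$.

Each state $s$ keeps a **ladder** of candidate values $v_1(s)\le\dots\le v_M(s)$, with repetitions allowed, and a pointer $j(s)$. The critic is $V(s)=v_{j(s)}(s)$, and the top rung is $U(s)=v_M(s)$.

A rung is tested in a **trial**. Starting a trial at $s$ sets to zero a counter $n(s)$, a deficit $d(s)$ and the actor parameters $G(s,\cdot)$.

Time is divided into **rounds**. Starting a round sets every pointer to $M$, starts a trial at every state, and sets a scalar $Z$ to zero.

---

**Algorithm 1.** Natural AC with a bisection critic

Set $v_1(s)=-2H$ and $v_2(s)=\dots=v_M(s)=2H$ for all $s$. Start a round.

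For $t=0,\dots,T-1$, with $s=s_t$:

1. Increase $n(s)$ by one and put $\beta=\beta_{n(s)}$. Draw $a_t$ from $\pi_t(a)\propto\exp(-\beta G(s,a))$. Observe $r_t,\gamma_t,s_{t+1}$.
2. Put $y_t=r_t+\gamma_tV(s_{t+1})$. Add $V(s)-y_t$ to $d(s)$. Add $w_t(U(s)-V(s))$ to $Z$.
3. *Actor.* Add $\dfrac{3H-y_t}{6H(\pi_t(a_t)+\beta)}$ to $G(s,a_t)$.
4. *Critic.* If $d(s)>B\sqrt{n(s)}$, the trial **fails**. Decrease $j(s)$ by one and start a new trial at $s$.
5. *Bisection.* If $Z\ge\Theta$ or $j(s)=1$, the round ends. At every state $x$ with $j(x)<M$, insert the midpoint of $v_{j(x)}(x)$ and $v_{j(x)+1}(x)$, rounded down to a multiple of $\epsilon$, and delete the largest rung. Then start a new round.

---

Steps 1 and 3 are the softmax natural policy gradient update in dual averaging form, with a one-sample estimate of the action values. The term $\beta$ in the denominator takes the place of $\epsilon$-greedy exploration. The actor moves at every visit, while the critic is lowered only when the accumulated temporal differences contradict its current value.

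Steps 1–4 take $\mathcal O(A)$ operations, and ending a round takes $\mathcal O(S(A+M))$. No transition probabilities are estimated. We write $V_t$ for the critic used in step 2 at time $t$.

## 3. Main Result: Finite Time Regret Bounds

**Theorem 3.1.** *In every environment of Section 2, with probability at least $1-p$, Algorithm 1 satisfies*

$$\operatorname{Reg}(n)\le560\,H^2S^2\sqrt{AL^3\iota\,T}$$

*simultaneously for all $n\le T$ and all certificates that satisfy (1) along the realized trajectory.*

The proof is in Section 5. Stochastic bandits are the case $S=1$, $\gamma_t=0$, so the factor $\sqrt{AT}$ cannot be improved [2]. We do not claim that the powers of $S$ and $H$ are optimal.

Our first corollary concerns games. Suppose that rewards lie in $[0,1]$, and that rewards and transitions depend on the action $b_t$ of an opponent. The opponent draws $b_t$ from a mixed action that may depend on the whole past. The agent sees neither the mixed action nor $b_t$. In the discounted case, the max-min value is the solution of Shapley's equation

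$$V^*(s)=\max_{\pi(\cdot|s)}\ \inf_b\ \sum_a\pi(a|s)\,\mathbb E\big[r+\gamma V^*(s')\mid s,a,b\big]. \tag{3}$$

In the episodic case it is given by the corresponding backward recursion.

**Corollary 3.1.1.** *Against every opponent, each of the following holds with probability at least $1-p$.*

*(a) In a discounted game played along one trajectory,*

$$\sum_{t<T}\big((1-\gamma)V^*(s_t)-r_t\big)\le\tilde{\mathcal O}\Big(\frac{S^2\sqrt{AT}}{(1-\gamma)^2}\Big).$$

*(b) In $N$ episodes of length $H$, with $S$ states per step and arbitrary initial states, the regret against the max-min value is $\tilde{\mathcal O}(H^{9/2}S^2\sqrt{AN})$.*

*Both bounds remain true if the infimum in (3) is restricted, at each visited state, to the mixed actions that the opponent used there.*

The bounds do not depend on the number of actions of the opponent. Against a stationary opponent, the restricted benchmark gives the value of the best response. Robust MDPs with an unknown uncertainty set for each state, or for each state-action pair, are included by letting $b$ specify a transition law for every action.

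The second corollary returns to the setting of [15].

**Corollary 3.1.2.** *Consider a fixed discounted MDP with rewards in $[0,1]$ and optimal value functions $V^*$ and $Q^*$.*

*(a) Suppose that every deterministic policy induces an ergodic chain. Let $\bar\pi(a|s)$ be the fraction of visits to $s$ at which Algorithm 1 chose $a$. Then $T=\tilde{\mathcal O}(1/\delta^2)$ samples give $\|V^*-V^{\bar\pi}\|_\infty\le\delta$ with probability at least $1-3p$. The hidden constant depends on the MDP.*

*(b) Suppose instead that the MDP has an arbitrary state space, and that in state $x_t$ the agent sees only $s_t=\phi(x_t)\in\mathcal S$. If $|Q^*(x,a)-q(\phi(x),a)|\le\zeta$ for some function $q$ and all $x,a$, then with probability at least $1-p$,*

$$\sum_{t<T}\big((1-\gamma)V^*(x_t)-r_t\big)\le\tilde{\mathcal O}\Big(\frac{S^2\sqrt{AT}}{(1-\gamma)^2}\Big)+3\zeta T.$$

An episodic bound of the form in (b) was proved for optimistic Q-learning in [8].

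For the average reward we need a condition that excludes irreversible mistakes.

**Assumption 3.1.** Rewards lie in $[0,1]$. There are a stationary policy $\pi^*$, a number $\rho^*\in[0,1]$ and a function $h^*:\mathcal S\to[0,H]$ such that $\mathcal P_t^{\pi^*}[r+h^*(s')]\ge\rho^*+h^*(s_t)$ for all $t<T$.

This holds in every weakly communicating MDP, with $\rho^*$ the optimal gain and $H$ a bound on the span of the optimal bias. It also holds in every game whose average-reward Shapley equation has a solution with constant gain.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that $H$ is known.*

*(a) There is an algorithm for which, with probability at least $1-p$,*

$$T\rho^*-\sum_{t<T}r_t\le\tilde{\mathcal O}\big(HS^{3/2}\sqrt{AT}\big).$$

*Its running time is polynomial in $A$ and $(HT+1)^S$.*

*(b) Suppose also that, for a known state $s^\circ$ and some unknown $\omega:\mathcal S\to[1,H]$,*

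$$\mathcal P_t^{\pi^*}\big[\mathbf 1\{s'\ne s^\circ\}\,\omega(s')\big]\le\omega(s_t)-1\qquad\text{for all }t<T.$$

*Then a polynomial-time algorithm has regret $\tilde{\mathcal O}(H^2S^2\sqrt{AT})$ with probability at least $1-p$.*

The condition in (b) bounds the expected time to reach $s^\circ$ under $\pi^*$ alone. The proof is in Appendix B.

## 4. Need for Pessimism and for the Max-Min Benchmark

**(I) Pessimism.** Up to a telescoping term, the regret is

$$\sum_t\big(V_t(s_t)-y_t\big)+\sum_tw_t\big(V^*(s_t)-V_t(s_t)\big).$$

The standard analysis keeps $V_t\ge V^*$, discards the second sum and bounds the first. This cannot give a square-root rate, even with one state, one action and $\gamma_t=0$. In that case, if the rewards have means $\mu_t$, the best certificate is $V^*=\min_t\mu_t$.

**Proposition 4.1.** *Let $T=n^3$ with $n\ge3$. Suppose that $V_t\in[0,1]$ is computed from $r_0,\dots,r_{t-1}$. Suppose also that $\mathbb P(V_t\ge\min_i\mu_i)\ge1-1/T$ for every $t$, whenever the rewards are independent Bernoulli variables with nonincreasing means $\mu_i$. Then, for some such sequence of means,*

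$$\mathbb E\sum_{t<T}(V_t-r_t)\ge\frac{n(n-1)}8-1.$$

*Proof.* Divide time into $n$ blocks of length $n^2$. In block $k=0,\dots,n-1$, use the mean $m_k=\frac34-\frac k{4n}$. Let $\mathbb P_k$ describe the environment that agrees with this one through block $k$ and keeps the mean $m_k$ afterwards.

For $t$ in block $k$, the past has the same law as under $\mathbb P_k$, so $\mathbb P(V_t<m_k)\le1/T$. If $k\ge1$, the KL divergence of this law from the one under $\mathbb P_{k-1}$ is at most $n^2\cdot\frac{16}3(4n)^{-2}=\frac13$. Pinsker's inequality then gives

$$\mathbb P(V_t\ge m_{k-1})\ge1-1/T-1/\sqrt6\ge1/2.$$

Hence $\mathbb E[V_t-r_t]\ge\mathbf 1\{k\ge1\}/(8n)-1/T$. Summing over $t$ completes the proof. ∎

Our analysis departs from the standard one in two ways. The critic may fall below $V^*$ in a limited number of rounds. In addition, we keep the second sum, whose negative terms pay for the remaining rounds.

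**(II) The benchmark.** One might hope to compete with the best policy in hindsight. In episodic games with an unobserved opponent, that goal forces regret $\Omega(\min\{\sqrt{2^HN},N\})$ [21]. A polynomial bound therefore requires a weaker benchmark. Certificates provide one that still equals the global optimum in a fixed MDP.

## 5. Proof of Theorem 3.1: Analysis of the Bisection Critic

Fix a certificate and $n\le T$. We regard the round in progress as ending after step $n-1$, and we apply the bisection step to it if this has not already been done. Let $K$ be the number of rounds. We first reduce the theorem to a statement about the critic.

**Proposition 5.1.** *On every trajectory,*

$$\operatorname{Reg}(n)\le\sum_{t<n}w_t\big(V^*(s_t)-V_t(s_t)\big)+2\Theta\sqrt{MK}.$$

### 5.1 Proof of Proposition 5.1

The definitions of $w_t$ and $y_t$ give

$$\sum_{t<n}\big(w_tV_t(s_t)-r_t\big)=\sum_{t<n}\big(V_t(s_t)-y_t\big)+\sum_{t<n-1}\gamma_t(V_t-V_{t+1})(s_{t+1})+\gamma_{n-1}V_{n-1}(s_n). \tag{4}$$

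We have $|V_t|\le2H$ and $|y_t|\le3H$. The first sum on the right is the total deficit of all trials. A trial with $k\ge1$ steps had not failed before its last step, so its deficit is at most $B\sqrt k+5H$.

Starting a round never lowers the critic, because bisection leaves the lowest $j(s)$ rungs unchanged. A term of the second sum can therefore be positive only when a trial fails, and it is then at most $4H$. The last term is at most $2H$.

Thus (4) is at most the sum of $B\sqrt k+11H\le2B\sqrt k$ over all nonempty trials. There are at most $SMK$ of them, and their total length is at most $T$. By the Cauchy–Schwarz inequality, (4) is at most $2B\sqrt{SMKT}=2\Theta\sqrt{MK}$. Adding $\sum_{t<n}w_t(V^*-V_t)(s_t)$ proves the claim. ∎

### 5.2 Proof of Theorem 3.1

Define $Q_t(a)=\mathcal P_t^a[r+\gamma V_t(s')]$. The only probabilistic input is the following lemma, proved in Appendix A.

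**Lemma 5.1.** *With probability at least $1-p$, for every trial, every set $I$ consisting of its first $k$ steps, and every action $a$,*

$$\sum_{t\in I}\big(Q_t(a)-y_t\big)\le B\sqrt k.$$

We work on this event from now on. It does not depend on the certificate.

**Lemma 5.2.** *Suppose that a trial of the rung $v$ at state $s$ fails. Suppose also that $V_t\ge V^*-E\omega$ throughout the trial, for some $E\ge0$. Then*

$$v>V^*(s)-E\omega(s)+E.$$

*Proof.* Let $I$ be the set of the $k$ steps of the trial. Failure means $kv>\sum_{t\in I}y_t+B\sqrt k$. Averaging Lemma 5.1 over $a\sim\pi^*(\cdot|s)$ gives

$$kv>\sum_{t\in I}\mathcal P_t^{\pi^*}[r+\gamma V_t(s')]. \tag{5}$$

By (1), each term on the right is at least $V^*(s)-E(\omega(s)-1)$. ∎

Put $W=V^*-\epsilon\omega$. For a given round, let $U$ be its top rungs and let $\bar V$ be its final critic, just before bisection. Then $\bar V\le V_t\le U$ throughout the round. Call the round **pessimistic** if $\bar V(s)<W(s)$ for some $s$, and **optimistic** otherwise.

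A *dyadic interval* is one obtained from $[-2H,2H]$ by at most $L$ successive halvings. Each ladder has three properties, which follow by induction from step 5.

- **(P1)** It consists of the $M$ smallest numbers ever placed on it, counted with multiplicity. In particular, $U(s)$ never increases and $v_1(s)=-2H$.
- **(P2)** Its rungs are multiples of $\epsilon$, and any two consecutive distinct rungs bound a dyadic interval.
- **(P3)** Once a dyadic interval of length at least $2\epsilon$ has been bisected, it never again lies between consecutive rungs. Indeed, its midpoint can be deleted only after its right endpoint has left the ladder for good.

The next lemma is the main step. In a pessimistic round, consider the state where the critic is too low by the largest weighted amount. Its error cannot be entirely inherited from other states, so part of it is due to a wide gap in its own ladder.

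**Lemma 5.3.** *At most $SHL$ rounds are pessimistic, and $U\ge W$ in every round.*

*Proof.* Call a dyadic interval $[v,v+\lambda]$ *critical for $s$* if

$$\lambda\ge2\epsilon\qquad\text{and}\qquad V^*(s)-H\lambda<v<V^*(s).$$

There are $L$ possible lengths, and at most $H$ critical intervals of each length. Hence there are at most $SHL$ pairs consisting of a state and a critical interval for it.

Consider a pessimistic round in which $U\ge W$. Let

$$E=\max_x\frac{V^*(x)-\bar V(x)}{\omega(x)}>\epsilon,$$

and let $s$ attain the maximum. Since $\bar V(s)<W(s)\le U(s)$, the final pointer $j$ at $s$ is less than $M$. So the trial of $v_{j+1}(s)$ failed in this round. Throughout the round, $V_t\ge\bar V\ge V^*-E\omega$. Lemma 5.2 gives

$$v_{j+1}(s)>V^*(s)-E\omega(s)+E=v_j(s)+E.$$

The gap $\lambda=v_{j+1}(s)-v_j(s)$ therefore exceeds $E$. By (P2), it is a dyadic interval of length at least $2\epsilon$. Moreover,

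$$0<V^*(s)-v_j(s)=E\omega(s)<H\lambda.$$

So this round bisects an interval that is critical for $s$. By (P3), that interval has not been bisected at $s$ before.

We now prove $U\ge W$ by induction over rounds. Suppose that it held in all earlier rounds. By the argument above, at most $SHL$ of them were pessimistic. Initially, each ladder has at most one rung below $W(s)$. An inserted rung is at least $\bar V(s)$, so only a pessimistic round can add a rung below $W(s)$, and it adds at most one. Thus at most $SHL+1=M-1$ rungs lie below $W(s)$. This gives $U(s)\ge W(s)$ and completes the induction. The bound on pessimistic rounds follows. ∎

Call a round **deep at $s$** if $\bar V(s)<\frac12(U(s)+W(s))$.

**Lemma 5.4.** *For each state $s$, at most $3LM$ optimistic rounds are deep at $s$.*

*Proof.* Write $g=U(s)-W(s)$. This quantity is nonnegative and nonincreasing, and initially it is at most $4H$.

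In a round that is deep at $s$, we have $\bar V(s)<U(s)$, so a rung is inserted at $s$. That rung is at most

$$\tfrac12\big(\bar V(s)+U(s)\big)<W(s)+\tfrac34g.$$

By (P1), any $M$ such rounds reduce $g$ to at most three quarters of its previous value. After $3LM$ of them,

$$g\le4H(27/64)^L<\epsilon.$$

In any later round that is deep at $s$, (P2) gives $\bar V(s)\le U(s)-\epsilon<W(s)$. Such a round is pessimistic. ∎

We can now finish the proof. Call a round **regular** if it is optimistic, is deep at no state, and is not the last round. Let $K'$ be the number of regular rounds. Lemmas 5.3 and 5.4 give

$$K\le K'+SHL+3SLM+1\le K'+4SLM. \tag{6}$$

For each round, consider

$$X=\sum_{t\text{ in the round}}w_t\big(W(s_t)-V_t(s_t)\big).$$

We bound $X$ according to the type of the round.

- *Pessimistic rounds.* Since $W\le U$, the sum $X$ is at most the final value of $Z$. This is at most $\Theta+4H$.
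- *Optimistic rounds.* Here $V_t\ge W$, so $X\le0$.
- *Regular rounds.* No pointer reaches $1$, because $v_1=-2H<W$. So the round ends with $Z\ge\Theta$. The round is not deep, so $V_t-W\ge U-V_t$ throughout. Hence $X\le-Z\le-\Theta$.

Also, $\sum_tw_t(V^*-W)(s_t)\le T\epsilon H\le1$. Combining these bounds,

$$\sum_{t<n}w_t\big(V^*(s_t)-V_t(s_t)\big)\le1+SHL(\Theta+4H)-\Theta K'\le2M\Theta-\Theta K'.$$

Proposition 5.1 and (6) now yield

$$\operatorname{Reg}(n)\le2M\Theta+\Theta\big(2\sqrt{MK'}-K'\big)+4M\Theta\sqrt{SL}.$$

The adversary can make $K'$ large, but $2\sqrt{MK'}-K'\le M$ for every $K'$. Therefore

$$\operatorname{Reg}(n)\le7M\Theta\sqrt{SL}.$$

Substituting $M\le2SHL$ and $\Theta=40H\sqrt{A\iota ST}$ proves the theorem. ∎

#### 5.2.1 Proof of Corollary 3.1.1

Let $\mathcal P_t^a$ be the transition law averaged over the opponent's mixed action at time $t$. Let $\pi^*$ attain the maximum in (3). Then (1) holds with the functions $\omega$ of Section 2. Part (a) follows from Theorem 3.1 and $V^*\ge0$. For (b), apply the theorem with $SH$ states and $T=NH$.

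The value and an optimal policy of the restricted game also satisfy (1) along the realized trajectory, whatever nonempty restriction is used at unvisited states. Theorem 3.1 covers all such certificates at once. ∎

#### 5.2.2 Proof of Corollary 3.1.2

(a) Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. Given $\mathcal F_t$ and $a_t$, the variable $V^*(s_t)-r_t-\gamma V^*(s_{t+1})$ has mean $\Delta(s_t,a_t)$. These variables sum to $\operatorname{Reg}(T)-\gamma V^*(s_T)$. By Azuma's inequality, with probability at least $1-p$,

$$\sum_{t<T}\Delta(s_t,a_t)\le\operatorname{Reg}(T)+H\sqrt{T\iota}.$$

Next we show that every state $x$ is visited often. Start from the set $\{x\}$. Repeatedly add every state from which all actions enter the current set with positive probability. This process exhausts $\mathcal S$, since otherwise some deterministic policy would never reach $x$ from the remaining states.

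Consequently, there is a constant $D$ such that, however actions are chosen, each state is visited in any $D$ consecutive steps with conditional probability at least $1/2$. For $T\ge16D\log(2S/p)$, Azuma's inequality shows that all states are visited at least $T/(8D)$ times, with probability at least $1-p$.

Let $\bar\Delta(s)=\sum_a\bar\pi(a|s)\Delta(s,a)$, and let $P^{\bar\pi}$ be the transition matrix of $\bar\pi$. Since $V^*-V^{\bar\pi}=(I-\gamma P^{\bar\pi})^{-1}\bar\Delta$,

$$\|V^*-V^{\bar\pi}\|_\infty\le H\max_s\bar\Delta(s)\le\frac{8DH}{T}\sum_{t<T}\Delta(s_t,a_t)=\tilde{\mathcal O}(T^{-1/2}).$$

(b) We may assume that $\phi$ is onto. Put $c=2\zeta/(1-\gamma)$ and $\tilde V(s)=(\max_aq(s,a)-c)^+$. Then $0\le\tilde V\le H$ and $\tilde V(\phi(x))\ge V^*(x)-\zeta-c$. If $a$ maximizes $q(\phi(x),\cdot)$, then

$$\mathbb E[r+\gamma\tilde V(\phi(x'))\mid x,a]\ge Q^*(x,a)-\gamma(\zeta+c)\ge q(\phi(x),a)-c.$$

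The left side is also nonnegative. So the greedy policy of $q$, together with $\tilde V$ and $\omega\equiv H$, is a certificate. Apply Theorem 3.1 and use $(1-\gamma)(\zeta+c)\le3\zeta$. ∎

## 6. Conclusion

An online natural actor-critic algorithm can secure the max-min value at the optimal rate $\tilde{\mathcal O}(1/\sqrt T)$, in polynomial time, from one trajectory of an environment that is neither ergodic nor stationary. The rate comes from letting the critic underestimate the value, and using bisection to limit the number of rounds in which it does so.

Two questions remain open. The first is the optimal dependence on $S$ and $H$; with the present powers, our bound improves on the $T^{2/3}$ bounds only once $T$ exceeds a polynomial in the problem size. The second is whether the average-reward rate can be attained in polynomial time under Assumption 3.1 alone.

## References

[1] A. Appel and V. Kosoy (2025). Regret bounds for robust online decision making. *COLT*.

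[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 48–77.

[3] Y. Bai, C. Jin and T. Yu (2020). Near-optimal reinforcement learning with self-play. *NeurIPS*.

[4] S. Bhatnagar, V. S. Borkar and S. Guin (2023). Actor-critic or critic-actor? A tale of two time scales. *IEEE Control Systems Letters* 7.

[5] R. I. Brafman and M. Tennenholtz (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 213–231.

[6] X. Chen, Y. Li and M. Yannakakis (2024). Computing a fixed point of contraction maps in polynomial queries. *STOC*.

[7] K. L. Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 488–499.

[8] S. Dong, B. Van Roy and Z. Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv preprint.

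[9] I. Hamza and Z. Chen (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

[10] M. Jafarnia-Jahromi, R. Jain and A. Nayyar (2021). Learning zero-sum stochastic games with posterior sampling. arXiv preprint.

[11] X. Ji and G. Li (2023). Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546.

[12] C. Jin, Q. Liu, Y. Wang and T. Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv preprint.

[13] C. Ju and G. Lan (2025). Auto-exploration for online reinforcement learning. arXiv:2512.06244.

[14] S. M. Kakade (2002). A natural policy gradient. *NeurIPS*.

[15] S. Khodadadian, T. T. Doan, J. Romberg and S. T. Maguluri (2021). Finite sample analysis of two-time-scale natural actor-critic algorithm. arXiv:2101.10506.

[16] V. R. Konda and J. N. Tsitsiklis (2000). Actor-critic algorithms. *NeurIPS*.

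[17] J. Liu, H. Luo, Z. Zhang and L. J. Ratliff (2026). Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv preprint.

[18] G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

[19] M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar and A. Ozdaglar (2021). Decentralized Q-learning in zero-sum Markov games. *NeurIPS*.

[20] L. S. Shapley (1953). Stochastic games. *Proc. Natl. Acad. Sci.* 39, 1095–1100.

[21] Y. Tian, Y. Wang, T. Yu and S. Sra (2021). Online learning in unknown Markov games. *ICML*.

[22] C.-Y. Wei, Y.-T. Hong and C.-J. Lu (2017). Online reinforcement learning in stochastic games. *NeurIPS*.

[23] M. White (2017). Unifying task specification in reinforcement learning. *ICML*.

[24] G. Zamir, M. Zurek and Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

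[25] Z. Zhang and Q. Xie (2023). Sharper model-free reinforcement learning for average-reward Markov decision processes. *COLT*.

# Appendices

Appendix A proves the guarantee for the actor. Appendix B proves Theorem 3.2.

## A. Proof of Lemma 5.1

We follow [18]. The argument uses only that $V_t$ is $\mathcal F_t$-measurable, that $|V_t|\le2H$, and that trials are started on the basis of the past.

Index the steps of a trial by $i=1,2,\dots$, and set

$$\ell_i=\frac{3H-y_i}{6H},\qquad \bar\ell_i(a)=\frac{3H-Q_i(a)}{6H},\qquad \hat\ell_i(a)=\frac{\ell_i\mathbf 1\{a_i=a\}}{\pi_i(a)+\beta_i}.$$

The first two quantities lie in $[0,1]$. Let $G_i=\sum_{l\le i}\hat\ell_l$.

**A deterministic bound.** The function

$$\Phi_i(\beta)=-\frac1\beta\log\Big(\frac1A\sum_ae^{-\beta G_i(a)}\Big)$$

is nonincreasing in $\beta$, by the power mean inequality. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$, we get

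$$\Phi_i(\beta_i)-\Phi_{i-1}(\beta_i)\ge\langle\pi_i,\hat\ell_i\rangle-\frac{\beta_i}2\langle\pi_i,\hat\ell_i^{\,2}\rangle\ge\ell_i-\frac32\beta_i\sum_b\hat\ell_i(b).$$

The last step uses $\langle\pi_i,\hat\ell_i\rangle=\ell_i-\beta_i\sum_b\hat\ell_i(b)$ and $\pi_i(b)\hat\ell_i(b)\le1$.

The step sizes decrease, $\Phi_0=0$, and $\Phi_k(\beta_k)\le G_k(a)+(\log A)/\beta_k$. Summing over $i$ therefore gives, for every $a$,

$$\sum_{i\le k}\ell_i\le G_k(a)+\frac{\log A}{\beta_k}+\frac32\sum_{i\le k}\beta_i\sum_b\hat\ell_i(b). \tag{7}$$

**Concentration.** Fix numbers $c_i(b)\in[0,\beta_i]$. With $z=c_i(a_i)\ell_i/\pi_i(a_i)$, we have

$$\langle c_i,\hat\ell_i\rangle\le\frac z{1+z}\le\log(1+z).$$

The conditional mean of $z$ is $\langle c_i,\bar\ell_i\rangle$. Hence $\exp\langle c_i,\hat\ell_i-\bar\ell_i\rangle$ has conditional mean at most one.

Fix $k\le T$ and a time $t_1<T$. Multiply these factors over the first $k$ steps of the trial whose first step is $t_1$, using the factor $1$ for any step that does not occur. The product is a supermartingale in global time. By Markov's inequality, except with probability $e^{-\iota}$,

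$$\sum_{i\le k}\langle c_i,\hat\ell_i-\bar\ell_i\rangle\le\iota.$$

Apply this with $c_i(b)=\beta_k\mathbf 1\{b=a\}$ for each $a$, and with $c_i(b)=\beta_i$. The total failure probability over all $t_1$ and $k$ is at most $T^2(A+1)e^{-\iota}\le p$.

Outside this event, (7) and $\log A\le\iota$ give

$$\sum_{i\le k}\big(\ell_i-\bar\ell_i(a)\big)\le\frac{2\iota}{\beta_k}+\frac32\Big(A\sum_{i\le k}\beta_i+\iota\Big)\le5\sqrt{Ak\iota}+\frac32\iota.$$

For $k\ge\iota$, this is at most $6.5\sqrt{Ak\iota}$. For $k<\iota$, the left side is at most $k\le\sqrt{Ak\iota}$. Multiplying by $6H$ proves the lemma. ∎

## B. Proof of Theorem 3.2

### B.1 Reduction to a known target

**Lemma B.1.** *Let $C\ge1$. Suppose that for each target $\rho\in[0,1]$ there is a procedure with two properties.*

*(i) After any number $n$ of its steps, $\sum(\rho-r_t)\le C\sqrt n$.*

*(ii) It does not stop if $\rho\le\rho^*-1/T$.*

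*Put $\kappa=C/\sqrt T$. Run the procedures for $\rho=1,1-\kappa,1-2\kappa,\dots$ in turn, and act arbitrarily once $\rho<0$. Then*

$$T\rho^*-\sum_{t<T}r_t\le C\sqrt T\,(5+\log T).$$

*Proof.* Property (i) is trivial for $\rho<0$. So a run of length $n$ with target $\rho$ has regret at most $(\rho^*-\rho)n+C\sqrt n$.

Since $\kappa\ge1/T$, property (ii) shows that every target used exceeds $\rho^*-2\kappa$. At most three of them are below $\rho^*+\kappa$. Together these runs cost at most $2\kappa T+C\sqrt{3T}\le4C\sqrt T$.

Among the other targets, the $j$-th smallest is at least $\rho^*+j\kappa$. Its run costs at most

$$\max_{n\ge0}\big(C\sqrt n-j\kappa n\big)\le\frac{C^2}{4j\kappa}=\frac{C\sqrt T}{4j}.$$

Summing over $j\le T$ proves the claim. ∎

It remains to construct procedures for which (i) and (ii) hold in all runs, with probability at least $1-p$.

### B.2 Proof of part (a)

For $h\in\mathbb R^{\mathcal S}$, let $\mathcal C_s(h)$ be the set of functions $g$ such that $g-h$ attains its maximum at $s$.

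**Lemma B.2.** *For every finite nonempty $\mathcal G\subset[0,H]^{\mathcal S}$, there is $h\in[0,H]^{\mathcal S}$ with $|\mathcal G\cap\mathcal C_s(h)|\ge|\mathcal G|/S$ for all $s$.*

*Proof.* Consider

$$\Psi(h)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\max_s\big(g(s)-h(s)\big)+\frac1S\sum_sh(s).$$

Adding a constant to $h$ does not change $\Psi$. When $\min h=0$, we have $\Psi(h)\ge\sum_sh(s)/S$. So $\Psi$ has a global minimizer $h$ with $\min h=0$.

Decreasing $h(s)$ by a small $x>0$ changes $\Psi$ by

$$x\Big(\frac{|\mathcal G\cap\mathcal C_s(h)|}{|\mathcal G|}-\frac1S\Big),$$

which must be nonnegative. In particular, each $\mathcal C_s(h)$ contains some $g\in\mathcal G$. This gives $h(s)-h(s')\le g(s)-g(s')\le H$ for all $s'$, so $h\in[0,H]^{\mathcal S}$. ∎

The procedure for target $\rho$ starts with $\mathcal G=([0,H]\cap T^{-1}\mathbb Z)^{\mathcal S}$. It repeats the following round, and stops when $\mathcal G$ is empty.

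1. Choose $h$ as in Lemma B.2, by solving the linear program that minimizes $\Psi$. Start a trial at every state.
2. Run the actors and deficits of Algorithm 1 with the fixed critic $V=h$ and targets $y_t=r_t-\rho+h(s_{t+1})$.
3. When a trial fails, say at $s$, remove $\mathcal C_s(h)$ from $\mathcal G$ and end the round.

Each failure removes at least a $1/S$ fraction of $\mathcal G$. So there are at most $K_0=1+S^2\log(HT+1)$ rounds. Within a round, $\sum(\rho-r_t)$ is at most the total deficit plus $H$. As in Proposition 5.1, the sum over $n$ steps is at most $2B\sqrt{SK_0n}$. This is property (i), with $C=2B\sqrt{SK_0}=\tilde{\mathcal O}(HS^{3/2}\sqrt A)$.

For property (ii), work on the event of Lemma 5.1, applied to the whole trajectory. Let $g^*$ be $h^*$ rounded down to the grid, and suppose $\rho\le\rho^*-1/T$. Assumption 3.1 gives

$$\mathcal P_t^{\pi^*}[r-\rho+g^*(s')]\ge g^*(s_t).$$

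If $g^*\in\mathcal C_s(h)$, then $h\ge g^*+h(s)-g^*(s)$. At every visit to $s$ we then have

$$\mathcal P_t^{\pi^*}[r-\rho+h(s')]\ge h(s).$$

By (5), the trial at $s$ cannot fail. So $g^*$ is never removed, and the procedure does not stop. Lemma B.1 completes the proof. ∎

### B.3 Proof of part (b)

For target $\rho$, run Algorithm 1 afresh on blocks of lengths $2,4,8,\dots$. Use rewards $r_t-\rho$, discounts $\gamma_t=\mathbf 1\{s_{t+1}\ne s^\circ\}$ and failure probability $p/T$. At most $T$ blocks are started in total. Hence Theorem 3.1 holds in all of them with probability at least $1-p$.

Let $C_0=\tilde{\mathcal O}(H^2S^2\sqrt A)$ be the coefficient $560H^2S^2\sqrt{AL^3\iota}$, evaluated at horizon $2T$ and failure probability $p/T$. The procedure stops at the first $n$ for which $\sum(\rho-r_t)>10C_0\sqrt n$. Property (i) therefore holds with $C=10C_0+1$.

Suppose $\rho\le\rho^*$. The function $V^*=h^*-h^*(s^\circ)$ vanishes at $s^\circ$, so $(\pi^*,V^*,\omega)$ is a certificate. Also, $w_tV^*(s_t)=0$ except at the first step of a block. By Theorem 3.1, on every prefix of the $i$-th block,

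$$\sum(\rho-r_t)\le H+C_02^{i/2}\le2C_02^{i/2}.$$

The first $n$ steps meet only blocks with $2^i\le2n$. Their total is at most

$$\frac{2C_0\sqrt{2n}}{1-2^{-1/2}}<10C_0\sqrt n.$$

So the procedure does not stop, which is property (ii). Lemma B.1 completes the proof. ∎
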